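\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{decoder}{Decoder}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fqm}{\mathbb{F}_{q^m}}
\newcommand{\Fbar}{\overline{\mathbb{F}}_q}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dist}{dist}

\title{Decoding Linearized Reed--Solomon Codes with\\ Fixed Block Size from Random Errors up to Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Puchinger and Rosenkilde gave a counting bound on the list size of linearized Reed--Solomon (LRS) codes whose exponent, for square blocks, turns positive at the Johnson radius. The known polynomial-time decoders for such codes stop essentially at half the minimum distance. We close this gap for random errors, when the block dimensions $m\times\eta$ are fixed and the number of blocks $\ell$ is large. We give a deterministic decoder, with cost quasi-linear in $\ell$, for every such LRS code, in any characteristic and with any evaluation points. Take any error whose block ranks satisfy $\sum_i(m-\tau_i)(\eta-\tau_i)\ge mk+\eps\ell$, where $k$ is the code dimension and $\eps>0$ is fixed, and multiply its blocks by independent uniform elements of $\Fqm^*$. The decoder corrects the result with probability $1-\exp(-\Omega(\ell))$. No code of the same size has a better threshold. In particular, these codes achieve the capacity of memoryless rank-error channels with efficient decoding, and for square blocks and rate $R$ they correct almost all errors of relative weight up to $1-\sqrt R-\eps$.
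\end{abstract}

\section{Introduction}

A word in the sum-rank metric consists of $\ell$ matrices of size $m\times\eta$ over $\Fq$, and its weight is the sum of their ranks. The metric describes the errors that occur when a linearly coded network is used several times \cite{NU10,MK19}. Its standard codes are the linearized Reed--Solomon (LRS) codes of Mart\'inez-Pe\~nas \cite{MP18}. They exist for $\eta\le m$ and $\ell<q$, and have length $n=\ell\eta$ over $\Fqm$, any dimension $k=Rn$, and minimum distance $n-k+1$. They include Reed--Solomon (RS) codes ($m=1$) and Gabidulin codes ($\ell=1$), and can be decoded efficiently up to half the minimum distance \cite{MK19,Car19}.

Puchinger and Rosenkilde \cite{PR21} studied what lies beyond this radius. For $\tau\le n-k$ divisible by $\ell$, they showed that some ball of radius $\tau$ contains at least $4^{-\ell}q^{mk-\ell(m-\tau/\ell)(\eta-\tau/\ell)}$ codewords. The exponent of $q$ changes sign at
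\begin{equation}\label{eq:taustar}
\tau^*:=\tfrac{\ell m+n}{2}-\sqrt{\left(\tfrac{\ell m+n}{2}\right)^2-\ell m(n-k)}\ ,
\end{equation}
which for square blocks is the Johnson radius $(1-\sqrt R)n$. They also found LRS codes with constant $\ell$ whose lists are exponential as soon as unique decoding ends. Both results extend bounds for Gabidulin codes \cite{WZ13,RW16}. They leave open whether an efficient decoder can correct even typical errors of weight between $(n-k)/2$ and $\tau^*$.

Later work passes half the distance in one of two ways. The first is to change the code, by interleaving \cite{BP22}, by folding \cite{HB23}, or by taking a subcode of a code with evaluation points in a subfield \cite{SYZ26}. The blocks then have more rows than columns. The second is to guess part of the error support \cite{JBW23}. This applies to all LRS codes, but its cost is exponential in the excess over $(n-k)/2$. For square blocks with $m\ge2$ and constant rate, we know of no earlier polynomial-time decoder for LRS codes that gains a constant fraction of $n$, even on random errors.

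In the Hamming metric, the Johnson radius is reached by the Guruswami--Sudan algorithm \cite{GS99}. Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ26} recently list decoded RS codes over prime fields up to capacity; see also \cite{Jer26,HKS26}. They interpolate a differential equation for the message, using derivatives that the receiver never sees, and enumerate its solutions with Kopparty's algorithm \cite{Kop15}. The second step needs large characteristic, and in small characteristic the lists can indeed be superpolynomial \cite{AGG26}.

\subsection{Contributions}

We determine the exact threshold for decoding random errors in LRS codes with fixed $m$, and we reach it in quasi-linear time.

For an error $e=(e_1,\dots,e_\ell)$, put
\[
\codim(e):=\sum_{i=1}^{\ell}(m-\rk e_i)(\eta-\rk e_i).
\]
Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:lrs}, is as follows. Fix $m$ and $\eps>0$, let $\ell$ be large, and let $e$ be \emph{any} error with
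\[
\codim(e)\ge mk+\eps\ell .
\]
Then for \emph{every} LRS code with these parameters, our decoder corrects $(\lambda_1e_1,\dots,\lambda_\ell e_\ell)$ for all but an exponentially small fraction of $\lambda\in(\Fqm^*)^\ell$. An adversary may thus choose all ranks and row spaces, and even the error blocks themselves up to one field element each. When $\codim(e)\le mk-\eps\ell$, no code of the same size reliably corrects uniform errors with these ranks.

It follows that almost all errors of weight at most $\tau^*-\eps\ell$ are corrected (Corollary~\ref{cor:radius}, which gives the optimal radius $\tau^+\ge\tau^*$), and that LRS codes with fixed $m$ achieve the capacity of memoryless rank-error channels (Corollary~\ref{cor:capacity}). For example, take $2\times2$ blocks and a random error of rank one in every block. Typically almost every symbol is then wrong, and bounded-distance decoding fails at every rate. Our decoder works at every fixed rate below $1/4$, which is optimal.

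We deduce these results from a statement about arbitrary algebraic cones of bounded complexity, Theorem~\ref{thm:general}. Roughly, if a receiver who is told the tangent spaces of the cones at the error blocks could decode with some redundancy to spare, then a receiver who is told nothing can decode too, provided that the blocks have random amplitudes.

In Section~\ref{sec:interpolation}, we extend the interpolation with hidden derivatives, an idea we take from \cite{BCPZZ26}, from agreement at a point to incidence with a variety. For an LRS code, this gives differential equations in $m^2$ unknown polynomials. One such equation is underdetermined, so the root-finding step used for RS codes is not available. Section~\ref{sec:decoder} replaces it. We show that the \emph{span} of all equations of low degree hardly depends on the amplitudes. The span therefore inherits the symmetries of their distribution, and describes a cone with its vertex at the message. Linear algebra then produces a linear equation for the message, and we recurse. Deriving invariance from the uniqueness of a subspace is a familiar use of the Harder--Narasimhan filtration \cite{HN75}. Here the uniqueness comes from concentration of measure.

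The results are asymptotic, and the constants depending on $m$ and $\eps$ are far too large for practical use. We make no claim about worst-case list sizes, or about codes with few large blocks, such as Gabidulin codes.

\section{Preliminaries}

Let $q$ be a power of the prime $p$. We write $\Fbar$ for the algebraic closure of $\Fq$, and $K:=\Fq(y)$. Cost is counted in operations in $\Fq$. A cost is \emph{quasi-linear} if it is at most $\ell(\log q)^{O(1)}$ times a factor that depends only on the parameters declared fixed. Throughout, $q>\ell$ and $0<\eps<1$.

\subsection{Sum-Rank Metric}

We split $e\in\Fqm^n$ into blocks $e_1,\dots,e_\ell\in\Fqm^\eta$. A block is viewed as an $\Fq$-linear map $\Fq^\eta\to\Fqm$, or, after fixing a basis $\omega_1,\dots,\omega_m$ of $\Fqm$, as an $m\times\eta$ matrix. The weight of $e$ is $\sum_i\rk e_i$. For $\lambda\in(\Fqm^*)^\ell$, we write $\lambda e:=(\lambda_1e_1,\dots,\lambda_\ell e_\ell)$. This operation preserves the kernel, and hence the rank and row space, of each block. The number of blocks of rank $t$ is at least $\frac14q^{t(m+\eta-t)}$ (see \cite{PR21}).

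\subsection{Linearized Reed--Solomon Codes}\label{sec:prelim-lrs}

Let $\sigma$ generate the Galois group of $\Fqm/\Fq$, and let $A:=\Fqm[x;\sigma]$ be the skew polynomial ring, in which $xa=\sigma(a)x$. Choose $\beta_1,\dots,\beta_\eta\in\Fqm$ linearly independent over $\Fq$, and $a_1,\dots,a_\ell\in\Fqm^*$ with distinct norms $y_1,\dots,y_\ell\in\Fq^*$. For $f=\sum_jf_jx^j$, put
\[
\ev_i(f):=\Big(\sum_jf_j\,\sigma^j(\beta_v)\prod_{l<j}\sigma^l(a_i)\Big)_{v=1,\dots,\eta}.
\]
The LRS code of dimension $k$, where $1\le k\le n$, consists of the words $(\ev_1(f),\dots,\ev_\ell(f))$ with $\deg_xf<k$. Its minimum distance comes from the following bound.

\begin{lemma}[\cite{MP18,Car19}]\label{lem:roots}
Every non-zero $f\in A$ satisfies $\sum_i\dim\ker\ev_i(f)\le\deg_xf$.
\end{lemma}

As in \cite{Car19}, we view $A$ as a module over its center $\Fq[y]$, where $y:=x^m$. The basis $\omega_ux^v$, $0\le v<m$, identifies $A$ with $\Fq[y]^{m^2}$, and the largest degree of a coordinate of $f$ is $\lfloor\deg_xf/m\rfloor$. The map $\ev_i$ is left $\Fqm$-linear, and $\ev_i(yf)=y_i\ev_i(f)$. Hence
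\begin{equation}\label{eq:psi}
\ev_i(f)=\psi_i\big(f(y_i)\big)
\end{equation}
for an $\Fq$-linear map $\psi_i:\Fq^{m^2}\to\Fq^{m\times\eta}$, where $f(y_i)$ denotes coordinate-wise evaluation.

\subsection{Polynomial Modules}\label{sec:modules}

Given integer shifts $\delta_1,\dots,\delta_L$, the degree of $v\in\Fq[y]^L$ is $\max_j(\deg v_j+\delta_j)$. Every submodule $M$ has a \emph{reduced basis} $b_1,\dots,b_\rho$, that is, one with $\deg\sum_jg_jb_j=\max_j(\deg g_j+\deg b_j)$ for all $g_j\in\Fq[y]$ \cite{For75}. Put $\deg M:=\sum_j\deg b_j$. For large integers $d$, the elements of degree less than $d$ form an $\Fq$-space of dimension $\rho d-\deg M$. So a submodule $M'\subseteq M$ of finite codimension has
\begin{equation}\label{eq:index}
\deg M'=\deg M+\dim_{\Fq}M/M'.
\end{equation}
For real $d$, let $W_d(M)\subseteq K^L$ be the $K$-span of the elements of $M$ of degree at most $d$. The $b_j$ of degree at most $d$ form a $K$-basis of $W_d(M)$ and a reduced basis of $M\cap W_d(M)$.

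For constant $L$ and shifts of size $O(\ell)$, a reduced basis can be computed at quasi-linear cost in the two cases we need. One is an intersection of $\ell$ given submodules, the $i$-th of which contains $(y-y_i)^{O(1)}\Fq[y]^L$ \cite{JNSV16}. The other is the kernel of a matrix of constant size and degree $O(\ell)$ \cite{ZLS12}. Linear algebra over $K$ on such matrices also has quasi-linear cost.

\subsection{Two Standard Estimates}

\begin{lemma}\label{lem:hilbert}
Let $G_1,\dots,G_c\in\Fq[X_1,\dots,X_\nu]$ have degree at most $B$. Let $V\subseteq\Fbar^\nu$ be the set of common zeros at which their gradients are linearly independent. Then vanishing on $V$ imposes at most $B^c(s+1)^{\nu-c}$ independent linear conditions on the polynomials over $\Fq$ of degree at most $s$.
\end{lemma}
\begin{proof}
Each point of $V$ lies on a component of dimension $\nu-c$ of the common zero set. By B\'ezout's inequality, the degrees of these components sum to at most $B^c$. A component of degree $D$ imposes at most $D\binom{s+\nu-c}{\nu-c}\le D(s+1)^{\nu-c}$ conditions over $\Fbar$ \cite{Cha89}. As $V$ is Galois stable, the count for $V$ is the same over $\Fq$ and $\Fbar$.
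\end{proof}

Let $\Omega$ be a finite set. We give $\Omega^\ell$ the uniform distribution and the Hamming distance $\dist$.

\begin{lemma}\label{lem:blowup}
Let $t>0$. Any two subsets of $\Omega^\ell$ of probability greater than $\exp(-t^2/(2\ell))$ contain points at distance at most $t$ from each other.
\end{lemma}
\begin{proof}
Let $\phi$ be the distance to the first set. By McDiarmid's inequality \cite{McD89}, each of the events $\phi\le\mathbb E\phi-t/2$ and $\phi\ge\mathbb E\phi+t/2$ has probability at most $\exp(-t^2/(2\ell))$. The first bound gives $\mathbb E\phi<t/2$. The second then gives a point of the second set with $\phi<t$.
\end{proof}

\section{Interpolation for Errors on Algebraic Cones}\label{sec:interpolation}

The decoder is recursive, so we work with a class of codes that is closed under imposing a linear equation on the message. Fix a positive integer $B$.

\begin{definition}
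A \emph{system} consists of distinct points $y_1,\dots,y_\ell\in\Fq^*$, degree bounds $\kappa_1,\dots,\kappa_\nu\in\{1,\dots,\ell\}$, linear maps $\psi_1,\dots,\psi_\ell:\Fq^\nu\to\Fq^N$, and a set $\G$ of homogeneous polynomials over $\Fq$ in $N$ variables. We require $\nu$, $N$, $|\G|$ and the degrees in $\G$ to be at most $B$. A \emph{message} is a tuple $g\in\Fq[y]^\nu$ with $\deg g_u<\kappa_u$ for all $u$. Its encoding is $\enc(g):=(\psi_i(g(y_i)))_{i=1}^{\ell}$.
\end{definition}

For $v\in\Fq^N$, let $T(v)\subseteq\Fq^N$ be the common kernel of the differentials at $v$ of those $G\in\G$ that vanish at $v$. By homogeneity, $T(\alpha v)=T(v)$ for $\alpha\in\Fq^*$.

\begin{definition}
An error $e\in(\Fq^N)^\ell$ is \emph{$\eps$-rigid} if the only $f\in\Fq[y]^\nu$ with $\deg f_u<\kappa_u+\eps\ell$ for all $u$ and $\psi_i(f(y_i))\in T(e_i)$ for all $i$ is $f=0$.
\end{definition}

Assume $\nu\ge1$ and let $\bar\kappa$ be the mean of the $\kappa_u$. Let $c_i$ be the codimension of $\psi_i^{-1}(T(e_i))$ in $\Fq^\nu$. Comparing equations and unknowns shows that an $\eps$-rigid error has
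\begin{equation}\label{eq:count}
\sum_ic_i\ge\nu(\bar\kappa+\eps\ell).
\end{equation}

\subsection{The Interpolation Module}

Let $r\in(\Fq^N)^\ell$ be a word. For $1\le c\le\nu$, let $V_{i,c}(r)\subseteq\Fbar^\nu$ be the set of points at which some $c$ of the polynomials $G(r_i-\psi_i(X))$, $G\in\G$, vanish and have linearly independent gradients. If $r=\enc(g)+e$ and $c_i\ge1$, then $g(y_i)\in V_{i,c_i}(r)$.

We use integer parameters $s,h\ge1$ and $w\ge0$. Take variables $Z_j=(Z_{j,1},\dots,Z_{j,\nu})$ for $0\le j\le w$, and give $Z_{j,u}$ the \emph{weight} $j$. Let $P$ be the $\Fq$-span of the monomials of degree at most $s$ and weight at most $w$, and let $L:=\dim P$. For $f\in\Fbar[y]^\nu$, define the Hasse derivatives by $f(y+z)=\sum_jf^{[j]}(y)z^j$, and put $Jf:=(f^{[0]},\dots,f^{[w]})$. For $Q\in K\otimes P$, write $Q[f]$ for the result of substituting $Z=Jf$.

\begin{definition}
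Let $M_i(r)$ be the $\Fq[y]$-module of all $Q\in\Fq[y]\otimes P$ such that
\[
(y-y_i)^{hc}\ \text{ divides }\ Q[f]\qquad\text{for all }1\le c\le\nu\text{ and all }f\in\Fbar[y]^\nu\text{ with }f(y_i)\in V_{i,c}(r).
\]
The \emph{interpolation module} is $M(r):=\bigcap_iM_i(r)$.
\end{definition}

The next lemma says that these conditions are cheap, although they are imposed for all $c$ at once.

\begin{lemma}\label{lem:local}
There are $s,h,w$, depending only on $B,\nu,\eps$, such that $s\le(1+\eps/4)\nu h$ and every $M_i(r)$ has codimension at most $\eps\nu hL/4$ in $\Fq[y]\otimes P$. Each $M_i(r)$ can be computed with $O(1)$ operations.
\end{lemma}
\begin{proof}
Put $z:=y-y_i$ and write $f=\sum_lX_lz^l$, where $X_l=(X_{l,1},\dots,X_{l,\nu})$ has weight $l$. Then $f^{[j]}=\sum_{l\ge j}\binom ljX_lz^{l-j}$. So the coefficient of $z^t$ in $Q[f]$ is a polynomial over $\Fq$ in the $X_l$, of degree at most $s$ and weight at most $w+t$, and it depends linearly on $Q$. Expand it in the monomials in $X_1,X_2,\dots$, with coefficients in $\Fq[X_0]$. The condition for a given $c$ says that, for $t<hc$, all these coefficients vanish on $V_{i,c}(r)$.

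Let $S(v)$ be the number of monomials in $X_1,X_2,\dots$ of weight at most $v$. Applying Lemma~\ref{lem:hilbert} to each choice of $c$ members of $\G$, we see that the codimension of $M_i(r)$ is at most
\begin{equation}\label{eq:local}
\nu hB^{2B}\sum_{c=1}^{\nu}(s+1)^{\nu-c}S(w+hc).
\end{equation}

Let $\delta:=\eps/20$, let $b$ be a large integer, and set
\[
h:=\lfloor(1-\delta)b\ln b\rfloor,\qquad s:=\lfloor(1+2\delta)\nu b\ln b\rfloor .
\]
Then $s\le(1+\eps/4)\nu h$ for large $b$. Let $S'(v)$ count the monomials in $X_1,X_2,\dots$ of weight at most $v$ and degree at most $s-\nu b$. Giving each variable of weight zero an exponent below $b$ shows that $L\ge b^\nu S'(w)$.

We choose $w$ by averaging. Draw a monomial in $X_1,X_2,\dots$ with probability proportional to $\exp(-\text{weight}/b)$. Its exponents are independent geometric variables, so its expected degree is
\[
\nu\sum_{l\ge1}\frac1{\exp(l/b)-1}\le\nu b+\nu\int_1^\infty\frac{dt}{\exp(t/b)-1}\le\nu b\big(1+\ln(b+1)\big).
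\]
For large $b$, this is at most $(s-\nu b)/(1+\delta)$. By Markov's inequality, the degree is at most $s-\nu b$ with probability at least $\delta/2$. With $\Theta:=\sum_{v\ge0}\exp(-v/b)S(v)<\infty$, we therefore have
\[
\sum_{v\ge0}\exp(-v/b)S'(v)\ge\tfrac\delta2\Theta,\qquad
\sum_{v\ge0}\exp(-v/b)S(v+hc)\le\exp(hc/b)\Theta\le b^{(1-\delta)c}\Theta .
\]
Hence some $w\ge0$ satisfies
\[
\sum_{c=1}^{\nu}b^{-c}S(w+hc)\le\frac{2\nu}{\delta}\,b^{-\delta}S'(w).
\]
For this $w$, and since $s+1\ge b$, the bound \eqref{eq:local} is at most
\[
\nu hL\cdot B^{2B}\Big(\frac{s+1}{b}\Big)^{\nu}\frac{2\nu}{\delta}\,b^{-\delta}.
\]
As $(s+1)/b=O(\log b)$, the factor after $\nu hL$ is below $\eps/4$ for large $b$.

For the last claim, $V_{i,c}(r)$ is a union of $O(1)$ sets of the form $\{G_1=\dots=G_c=0,\ D\ne0\}$, where $D$ is a $c\times c$ minor of the Jacobian matrix. By the Jacobian criterion, the vanishing ideal of such a set is the saturation $(G_1,\dots,G_c):D^\infty$. This is a Gr\"obner basis computation of bounded size. The rest is linear algebra of bounded size on $Q$ modulo $z^{\nu h}$.
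\end{proof}

\subsection{Differential Equations for the Message}

Fix $s,h,w$ as in Lemma~\ref{lem:local}. Identify $\Fq[y]\otimes P$ with $\Fq[y]^L$ through the monomial basis, and choose the shifts so that $y$ counts $1$ and $Z_{j,u}$ counts $\kappa_u$. We call the resulting degree the \emph{height}, to distinguish it from the degree in $Z$. For a message $g$, the degree of $Q[g]$ is at most the height of $Q$. We write $W_d(r):=W_d(M(r))\subseteq K\otimes P$.

\begin{lemma}\label{lem:window}
We have $W_{d_0}(r)\ne0$ for every word $r$, where $d_0:=\nu h(\bar\kappa+\eps\ell/2)$. If $r=\enc(g)+e$ with $e$ an $\eps$-rigid error, and $d<d_0+\nu h\eps\ell/2$, then $Q[g]=0$ for all $Q\in W_d(r)$.
\end{lemma}
\begin{proof}
The set of monomials of $P$ is symmetric in the index $u$, so their heights sum to at most $s\bar\kappa L$. By \eqref{eq:index}, Lemma~\ref{lem:local} and $\bar\kappa\le\ell$,
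\[
\deg M(r)\le s\bar\kappa L+\eps\nu hL\ell/4\le Ld_0 .
\]
So one of the $L$ vectors of a reduced basis has height at most $d_0$.

For $Q\in M(r)$, the polynomial $Q[g]$ is divisible by $\prod_i(y-y_i)^{hc_i}$. By \eqref{eq:count}, this product has degree greater than $d$. Thus $Q[g]=0$ if $Q$ has height at most $d$, and the same holds on the span of such $Q$.
\end{proof}

For $\alpha\in\Fq^*$, let $\Gamma_\alpha$ be the substitution $Z_j\mapsto\alpha Z_j$. Let $\Gamma_y$ be the substitution $Z_j\mapsto yZ_j+Z_{j-1}$, where $Z_{-1}:=0$. These are $K$-linear maps of $K\otimes P$ to itself, and $(\Gamma_\alpha Q)[f]=Q[\alpha f]$ for all $\alpha\in\Fq^*\cup\{y\}$.

\begin{lemma}\label{lem:symmetries}
For all words $r,r'$ and all $d$:
\begin{enumerate}
\item If $r$ and $r'$ differ in at most $t$ blocks, then $W_d(r)\subseteq W_{d+\nu ht}(r')$.
\item For a message $g$, we have $W_d(\enc(g)+r)=\{Q(Z-Jg):Q\in W_d(r)\}$.
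\item If $\alpha\in\Fq^*\cup\{y\}$ and $r'_i=\alpha(y_i)r_i$ for all $i$, then $\Gamma_\alpha W_d(r')\subseteq W_{d+s}(r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Multiply by $(y-y_i)^{\nu h}$ for each block in which the words differ.

2) We have $V_{i,c}(\enc(g)+r)=g(y_i)+V_{i,c}(r)$. The substitutions $Z\mapsto Z\pm Jg$ preserve $\Fq[y]\otimes P$ and do not increase heights.

3) Since $\G$ is homogeneous and $\alpha(y_i)\ne0$, we have $V_{i,c}(r')=\alpha(y_i)V_{i,c}(r)$. So $\Gamma_\alpha$ maps $M(r')$ into $M(r)$. It raises the height by at most $s$.
\end{proof}

\section{Rigid Errors with Random Amplitudes Can Be Decoded}\label{sec:decoder}

\subsection{Stable Spans Do Not Depend on the Amplitudes}

We use the following lemma twice, so we state it abstractly. Let $E$ be a $K$-space of dimension $L$, and let $H,\Delta>0$. Suppose we are given subspaces $W_d(\lambda)\subseteq E$, for real $d$ and $\lambda\in\Omega^\ell$, such that
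\begin{equation}\label{eq:lipschitz}
W_d(\lambda)\subseteq W_{d'}(\lambda')\qquad\text{whenever }d'\ge d+H\dist(\lambda,\lambda').
\end{equation}
We call $d$ \emph{stable} at $\lambda$ if $W_{d-\Delta}(\lambda)=W_{d+\Delta}(\lambda)$. We call a $K$-linear map $\Gamma:E\to E$ \emph{admissible} if there is a permutation $\varrho$ of $\Omega^\ell$ with $\Gamma W_d(\varrho\lambda)\subseteq W_{d+\Delta}(\lambda)$ for all $d$ and $\lambda$.

\begin{lemma}\label{lem:stable}
Let $d_0$ be real and put $d_j:=d_0+(2j-1)\Delta$ for $1\le j\le L$.
\begin{enumerate}
\item If $W_{d_0}(\lambda)\ne0$, then one of $d_1,\dots,d_L$ is stable at $\lambda$.
\item There are subspaces $W_1^*,\dots,W_L^*$, each mapped into itself by every admissible map, such that the following holds except with probability $3L\exp(-\Delta^2/(2H^2\ell))$: whenever $d_j$ is stable at $\lambda$, we have $W_{d_j}(\lambda)=W_j^*$.
\end{enumerate}
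\end{lemma}
\begin{proof}
1) A chain of non-zero subspaces of $E$ cannot have $L$ strict inclusions.

2) Fix $j$, and write $d:=d_j$ and $\theta:=\exp(-\Delta^2/(2H^2\ell))$. Partition the points at which $d$ is stable into classes, according to the value of $W_d(\lambda)$. If all classes together have probability at most $3\theta$, take $W_j^*:=0$. Assume otherwise.

If $d$ is stable at $\lambda$ and $\lambda'$, and $\dist(\lambda,\lambda')\le\Delta/H$, then $W_d(\lambda)\subseteq W_{d+\Delta}(\lambda')=W_d(\lambda')$, and conversely. So by Lemma~\ref{lem:blowup}, two disjoint unions of classes cannot both have probability greater than $\theta$. If every class had probability at most $\theta$, some union would have probability in $(\theta,2\theta]$, and the remaining classes would have probability greater than $\theta$. Hence there is a class $\mathcal S$ of probability greater than $\theta$, and the others have total probability at most $\theta$. Let $W_j^*$ be the subspace belonging to $\mathcal S$.

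Let $\Gamma$ be admissible, with permutation $\varrho$. Lemma~\ref{lem:blowup} gives $\lambda\in\mathcal S$ and $\lambda'\in\varrho^{-1}\mathcal S$ at distance at most $\Delta/H$. Then
\[
\Gamma W_j^*=\Gamma W_{d-\Delta}(\varrho\lambda')\subseteq W_d(\lambda')\subseteq W_{d+\Delta}(\lambda)=W_j^* .
\]
A union bound over $j$ completes the proof.
\end{proof}

\subsection{From an Invariant Span to a Linear Equation}

Invariance under constants will give a linear equation in the message and its derivatives. Invariance under $\Gamma_y$ will remove the derivatives.

\begin{lemma}\label{lem:vertex}
Let $q-1>s$. Let $W^*\subseteq K\otimes P$ be a non-zero subspace whose elements vanish at $Z=0$, and assume that $\Gamma_\alpha W^*\subseteq W^*$ for all $\alpha\in\Fq^*\cup\{y\}$. Then there is a non-zero $\chi\in K^\nu$, depending only on $W^*$, with the following property. For every message $g$, one can compute $\chi$ and $\langle\chi,g\rangle:=\sum_u\chi_ug_u$ from a basis of
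\[
W:=\{Q(Z-Jg):Q\in W^*\}.
\]
The cost is quasi-linear if the coefficients of the basis are polynomials of degree $O(\ell)$.
\end{lemma}
\begin{proof}
The characters $\alpha\mapsto\alpha^t$ of $\Fq^*$ are distinct for $0\le t\le s$, so $W^*$ is spanned by polynomials homogeneous in $Z$. Let $D\ge1$ be the least degree of a non-zero element, and let $\mathcal F\subseteq W^*$ be the space of forms of degree $D$. Translation preserves degrees and leading forms. So $D$ is also the least degree in $W$, and the elements of $W$ of degree at most $D$ are the polynomials $Q(Z-Jg)$ with $Q\in\mathcal F$. From $W$ we can therefore compute a basis of $\mathcal F$, together with $Q(Z-Jg)$ for each basis element $Q$.

Let $\pi\ge1$ be the largest power of $p$ that divides all exponents occurring in $\mathcal F$. Write $Q\in\mathcal F$ as $\tilde Q(X)$ with $X:=Z^\pi$, where powers of vectors are taken entry-wise. Let $\partial_\xi:=\sum_{j,u}\xi_{j,u}\,\partial/\partial X_{j,u}$. We have $Q(Z-Jg)=\tilde Q(X-(Jg)^\pi)$, and the part of degree $D/\pi-1$ in $X$ is $-\partial_{(Jg)^\pi}\tilde Q$. Thus we know the right-hand sides of the equations
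\begin{equation}\label{eq:vertex}
\partial_{v^\pi}\tilde Q=\partial_{(Jg)^\pi}\tilde Q\qquad(Q\in\mathcal F)
\end{equation}
in the unknown $v=(v_0,\dots,v_w)\in\mathcal V:=(K^\nu)^{w+1}$. Their solution set is $Jg+U$, where
\[
U:=\{v\in\mathcal V:\partial_{v^\pi}\tilde Q=0\text{ for all }Q\in\mathcal F\}
\]
is a $K$-subspace. By the maximality of $\pi$, some $\tilde Q$ has a non-zero partial derivative. Hence $U\ne\mathcal V$.

We can solve \eqref{eq:vertex} by linear algebra. Compare coefficients in $X$ and clear denominators. Write each resulting coefficient as $\sum_{t<\pi}y^t\zeta_t^\pi$ with $\zeta_t\in\Fq[y]$. Since $1,y,\dots,y^{\pi-1}$ is a basis of $K$ over $K^\pi$, each equation splits into $\pi$ equations that are $\pi$-th powers of linear equations in $v$. Here $\pi\le s$, and a $\pi$-th root in $\Fq$ costs $O(\log q)$ operations.

It remains to show that $U_0:=\{v_0:v\in U\}$ is a proper subspace of $K^\nu$. Let $\Sigma(v_0,\dots,v_w):=(0,v_0,\dots,v_{w-1})$. The map $\Gamma_y$ preserves $\mathcal F$, and it replaces $\tilde Q$ by $\tilde Q\circ(y^\pi+\Sigma)$. For $v\in U$ and $v':=(y+\Sigma)v$, the chain rule gives
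\[
0=\partial_{v^\pi}\big(\tilde Q\circ(y^\pi+\Sigma)\big)=\big(\partial_{(v')^\pi}\tilde Q\big)\circ(y^\pi+\Sigma).
\]
As $y^\pi+\Sigma$ is invertible, we get $v'\in U$, and so $\Sigma U\subseteq U$. If $U_0=K^\nu$, then $\mathcal V=U+\Sigma\mathcal V$. Iterating gives $\mathcal V=U+\Sigma^{w+1}\mathcal V=U$, a contradiction.

Let $\chi$ be the first vector of the reduced echelon basis of $U_0^\perp$. It depends only on $W^*$, and $\langle\chi,g\rangle=\langle\chi,v_0\rangle$ for any solution $v$ of \eqref{eq:vertex}.
\end{proof}

\subsection{The Decoder}

For a system with $\nu\ge1$, take $d_0$ from Lemma~\ref{lem:window}, and put $\Delta:=\nu h\eps\ell/(5L)$ and $d_j:=d_0+(2j-1)\Delta$ for $1\le j\le L$. Note that $d_j<d_0+\nu h\eps\ell/2$.

\begin{decoder}
The input is a system and a word $r$. If $\nu=0$, return the empty tuple. Otherwise proceed as follows, and report failure if a step is impossible.
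\begin{enumerate}
\item Compute a reduced basis of $M(r)$. Find the least $j\in\{1,\dots,L\}$ with $W_{d_j-\Delta}(r)=W_{d_j+\Delta}(r)$.
\item Apply the procedure of Lemma~\ref{lem:vertex} to $W_{d_j}(r)$. It returns a vector $\chi$ and a value $\zeta\in K$.
\item Find a message $g^0$ with $\langle\chi,g^0\rangle=\zeta$.
\item Compute a reduced basis of $\{f\in\Fq[y]^\nu:\langle\chi,f\rangle=0\}$ for the shifts $-\kappa_1,\dots,-\kappa_\nu$. Let $b_1,\dots,b_{\nu'}$ be its vectors of negative degree. Define a new system, with the same $y_i$ and $\G$, by
\[
\kappa'_t:=-\deg b_t,\qquad\psi'_i(z):=\psi_i\Big(\sum_tz_tb_t(y_i)\Big).
\]
\item Decode $r-\enc(g^0)$ in the new system. If the result is $g'$, return $g^0+\sum_tg'_tb_t$.
\end{enumerate}
\end{decoder}

\begin{theorem}\label{thm:general}
Fix $B$ and $\eps$. The decoder is deterministic and has quasi-linear cost. There are $\gamma>0$ and $\ell_0$ such that the following holds for every system with $\ell\ge\ell_0$ and every $\eps$-rigid error $e$. For all but a fraction $\exp(-\gamma\ell)$ of the $\lambda\in(\Fq^*)^\ell$, the decoder recovers every message $g$ from $\enc(g)+\lambda e$.
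\end{theorem}
\begin{proof}
\emph{The new system.} In Step~4 we have $\nu'\le\nu-1$ and $1\le\kappa'_t\le\ell$. The new system depends only on the old one and on $\chi$. Messages are the vectors of negative shifted degree. Since the basis is reduced, the messages $g$ with $\langle\chi,g\rangle=\zeta$ are exactly the vectors $g^0+\sum_tg'_tb_t$ with $g'$ a message of the new system. The encoding of this $g'$ is $\enc(g)-\enc(g^0)$. Moreover, a non-zero $f'$ with $\deg f'_t<\kappa'_t+\eps\ell$ gives a non-zero $f=\sum_tf'_tb_t$ with $\deg f_u<\kappa_u+\eps\ell$ and $\psi_i(f(y_i))=\psi'_i(f'(y_i))$. So $e$ remains $\eps$-rigid.

\emph{Correctness.} We use induction on $\nu$, the case $\nu=0$ being trivial. Take $\ell$ so large that $\Delta\ge s$ and $q-1\ge\ell>s$. By Lemma~\ref{lem:symmetries}, the subspaces $W_d(\lambda e)$, $\lambda\in(\Fq^*)^\ell$, satisfy \eqref{eq:lipschitz} with $H=\nu h$. By the same lemma, each $\Gamma_\alpha$ is admissible, with $\varrho\lambda=(\alpha(y_i)\lambda_i)_i$. Lemma~\ref{lem:stable} gives invariant subspaces $W_1^*,\dots,W_L^*$ and an exceptional set of probability at most $3L\exp(-\eps^2\ell/(50L^2))$.

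Each $W_j^*$ that is non-zero and vanishes at $Z=0$ determines a vector $\chi_j$ by Lemma~\ref{lem:vertex}, and hence a new system. These systems, at most $L$ in number, depend neither on $\lambda$ nor on $g$. By induction, each has an exceptional set for $e$ of probability $\exp(-\Omega(\ell))$. The union of all the exceptional sets has probability $\exp(-\Omega(\ell))$, with constants depending only on $B$ and $\eps$.

Let $\lambda$ lie outside this union, and let $r=\enc(g)+\lambda e$. By Lemmas~\ref{lem:window}, \ref{lem:symmetries} and \ref{lem:stable}, Step~1 finds an index $j$, and
\[
W_{d_j}(\lambda e)=W_j^*,\qquad W_{d_j}(r)=\{Q(Z-Jg):Q\in W_j^*\}.
\]
The error $\lambda e$ is $\eps$-rigid. So Lemma~\ref{lem:window}, applied to the zero message, shows that $W_j^*$ is non-zero and vanishes at $Z=0$. Step~2 therefore returns $\chi_j$ and $\zeta=\langle\chi_j,g\rangle$. The recursive call receives a codeword of the $j$-th new system plus $\lambda e$, and succeeds by the choice of $\lambda$.

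\emph{Cost.} There are at most $B$ levels of recursion. Steps~1, 2, 4 and 5 have quasi-linear cost by Section~\ref{sec:modules}, Lemmas~\ref{lem:local} and \ref{lem:vertex}, and fast multi-point evaluation. For Step~3, compute a reduced basis of the polynomial kernel of $(\chi,-\zeta)$ for the shifts $-\kappa_1,\dots,-\kappa_\nu,-1$. Its vectors of negative degree have a constant last entry. If a solution $g$ exists, then $(g,1)$ is a combination of these vectors. So one of them can be scaled to the form $(g^0,1)$.
\end{proof}

\section{LRS Codes with Fixed Block Size Achieve Capacity}\label{sec:lrs}

By \eqref{eq:psi}, an LRS code is contained in the code of a system with $\nu=m^2$ and all degree bounds equal to $\kappa:=\lceil k/m\rceil$. We let $\G$ be the set of all minors of an $m\times\eta$ matrix, so that $B=4^m$ suffices. Then
\begin{equation}\label{eq:tangent}
T(e_i)\subseteq\{v\in\Fq^{m\times\eta}:v(\ker e_i)\subseteq\im e_i\}.
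\end{equation}
To see this, let $t:=\rk e_i$. There is nothing to prove if $t=\eta$. Otherwise the minors of size $t+1$ vanish at $e_i$. Their span is invariant under row and column operations, so we may take $e_i$ to be a $t\times t$ identity matrix padded with zeros. Their differentials then include all entries of the lower right $(m-t)\times(\eta-t)$ block, which proves \eqref{eq:tangent}.

\subsection{Random Multipliers Make an Error Rigid}

\begin{lemma}\label{lem:rigid}
Fix $m$ and $\eps$, put $\eps':=\eps/(2m^2)$, and let $\ell$ be large enough. If $\codim(e)\ge mk+\eps\ell$, then $\lambda e$ is $\eps'$-rigid for all but a fraction $\exp(-\Omega(\ell))$ of the $\lambda\in(\Fqm^*)^\ell$. The constants depend only on $m$ and $\eps$.
\end{lemma}
\begin{proof}
Put $t_i:=\eta-\rk e_i$ and $t'_i:=m-\rk e_i$. Consider the submodule
\[
M_\lambda:=\{f\in A:\ev_i(f)(\ker e_i)\subseteq\lambda_i\im e_i\text{ for all }i\}
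\]
of $A=\Fq[y]^{m^2}$, with all shifts zero. We first prove a statement that holds for every $\lambda$:
\begin{equation}\label{eq:claim}
\text{if }W_d(M_\lambda)\text{ is non-zero and closed under left multiplication by }\Fqm,\text{ then }d\ge\frac{\codim(e)}{m^2}-1 .
\end{equation}

Let $\Lambda:=A\cap W_d(M_\lambda)$. This is an $\Fq[y]$-module of some rank $\rho\ge1$, and also a left $\Fqm$-space. Evaluating $\ev_i(f)$ on a basis of $\ker e_i$ defines an $\Fqm$-linear map $\Lambda\to\Fqm^{t_i}$. Let $\Lambda_i$ be its image, and let $j_i:=\dim_{\Fqm}\Lambda_i$. Since $y$ acts on $\Lambda_i$ as $y_i$, the Chinese remainder theorem shows that $\Lambda\to\bigoplus_i\Lambda_i$ is onto.

The space $\Lambda_i$ projects bijectively onto some $j_i$ coordinates. So requiring all coordinates to lie in $\lambda_i\im e_i$ imposes at least $t'_ij_i$ independent $\Fq$-linear conditions on it. The module $\Lambda\cap M_\lambda$ has a reduced basis of $\rho$ vectors of degree at most $d$. By \eqref{eq:index},
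\begin{equation}\label{eq:upper}
\deg\Lambda+\sum_it'_ij_i\le\rho d .
\end{equation}
Next let $I\subseteq\{1,\dots,\ell\}$. By Lemma~\ref{lem:roots}, a non-zero element of the kernel of $\Lambda\to\bigoplus_{i\in I}\Lambda_i$ has degree at least $\sum_{i\in I}t_i$ in $x$. Applying \eqref{eq:index} to this kernel gives
\[
\deg\Lambda+m\sum_{i\in I}j_i\ge\rho\Big(\frac1m\sum_{i\in I}t_i-1\Big).
\]
Average this over the $m$ sets $I=\{i:t'_i\ge v\}$, $v=1,\dots,m$. The index $i$ lies in exactly $t'_i$ of them, so
\[
\deg\Lambda+\sum_it'_ij_i\ge\rho\Big(\frac1{m^2}\sum_it_it'_i-1\Big).
\]
Together with \eqref{eq:upper}, this proves \eqref{eq:claim}.

Multiplication by the factors $y-y_i$ shows that the subspaces $W_d(M_\lambda)$ satisfy \eqref{eq:lipschitz} with $H=1$. Left multiplication by $\alpha\in\Fqm^*$ is $K$-linear, preserves degrees, and maps $M_{\alpha^{-1}\lambda}$ onto $M_\lambda$. So it is admissible. Apply Lemma~\ref{lem:stable} with
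\[
L=m^2,\qquad d_0=\kappa+\eps'\ell,\qquad\Delta=\eps'\ell/(4m^2).
\]
Suppose that $\lambda e$ is not $\eps'$-rigid. By \eqref{eq:tangent}, we have $W_{d_0}(M_\lambda)\ne0$, so some $d_j$ is stable at $\lambda$. For large $\ell$,
\[
d_j\le\kappa+\tfrac32\eps'\ell<\tfrac km+2\eps'\ell-1\le\frac{\codim(e)}{m^2}-1 .
\]
By \eqref{eq:claim}, the space $W_{d_j}(M_\lambda)$ is not closed under $\Fqm$, and so differs from $W_j^*$. This happens with probability at most $3m^2\exp(-\Delta^2/(2\ell))$.
\end{proof}

\subsection{The Decoding Threshold}

\begin{theorem}\label{thm:main}
Fix $m$ and $\eps$. There are $\gamma>0$, $\ell_0$, and a deterministic decoder of quasi-linear cost with the following property. Let $\mathcal C$ be any LRS code over $\Fqm$ of dimension $k$, with $\ell\ge\ell_0$ blocks of size $\eta\le m$, and let $e\in\Fqm^n$.
\begin{enumerate}
\item If $\codim(e)\ge mk+\eps\ell$, then for all but a fraction $\exp(-\gamma\ell)$ of the $\lambda\in(\Fqm^*)^\ell$, the decoder recovers every $c\in\mathcal C$ from $c+\lambda e$.
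\item If $\codim(e)\le mk-\eps\ell$, let the error be uniform among the words with the same block ranks as $e$. Then any decoder for any code of size $q^{mk}$ in $\Fqm^n$ recovers a uniformly chosen codeword with probability at most $(4q^{-\eps})^\ell$, even if it knows the ranks.
\end{enumerate}
\end{theorem}
\begin{proof}
1) A uniform $\lambda\in(\Fqm^*)^\ell$ is distributed as $\lambda''\lambda'$, with $\lambda'\in(\Fqm^*)^\ell$ and $\lambda''\in(\Fq^*)^\ell$ uniform and independent. By Lemma~\ref{lem:rigid}, the error $\lambda'e$ is $\eps'$-rigid except with probability $\exp(-\Omega(\ell))$. For each such $\lambda'$, apply Theorem~\ref{thm:general} to $\lambda'e$ and $\lambda''$.

2) There are at least $4^{-\ell}q^{mn-\codim(e)}$ errors with the given ranks. A deterministic decoder is correct on at most $q^{mn}$ pairs of a codeword and an error, one for each received word. Its success probability is thus at most $4^\ell q^{\codim(e)-mk}$. A randomized decoder is a mixture of deterministic ones.
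\end{proof}

We give two consequences. The first is in terms of the weight alone. Let $\varphi$ be the function on $[0,\eta]$ that equals $(m-t)(\eta-t)$ at the integers $t$ and is linear between them. Define $\tau^+$ by $\ell\varphi(\tau^+/\ell)=mk$. Since $\varphi(t)\ge(m-t)(\eta-t)$, the radius \eqref{eq:taustar} satisfies $\tau^*\le\tau^+$, with equality when $\tau^*/\ell$ is an integer. For square blocks, in particular, $\tau^+\ge(1-\sqrt R)n$.

\begin{corollary}\label{cor:radius}
In the setting of Theorem~\ref{thm:main}, let $0\le\tau\le n$ be an integer. If $\tau\le\tau^+-\eps\ell$, then the decoder corrects a uniformly random error of weight $\tau$ with probability at least $1-\exp(-\gamma\ell)$. This remains true if the ranks or the row spaces of the blocks are prescribed arbitrarily. If $\tau\ge\tau^++\eps\ell$, then there are block ranks of sum $\tau$ to which part~2 of the theorem applies.
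\end{corollary}
\begin{proof}
The function $\varphi$ is convex, and all its slopes are at most $-1$. So an error of weight $\tau$ has $\codim(e)\ge\ell\varphi(\tau/\ell)$, with equality if its ranks differ by at most one. This value is at least $mk+\eps\ell$ in the first case, and at most $mk-\eps\ell$ in the second. The distributions in the first case are invariant under $e\mapsto\lambda e$, so we may average part~1 of the theorem over $e$.
\end{proof}

For the second consequence, fix a random variable $t$ with values in $\{0,\dots,\eta\}$. The \emph{memoryless rank-error channel} draws an independent copy of $t$ for each block, and adds a uniform matrix of that rank. For constant $t$, this is the additive matrix channel of \cite{SKK10}. Put
\[
C:=\mathbb E\big[(1-t/m)(1-t/\eta)\big].
\]

\begin{corollary}\label{cor:capacity}
Fix $m$, $\eta$, $\eps$ and the distribution of $t$, and let $\ell\to\infty$. Every family of LRS codes of rate at most $C-\eps$ can be decoded on this channel at quasi-linear cost, with failure probability $\exp(-\Omega(\ell))$. For codes of size $q^{mk}$ with $k/n\ge C+\eps$ and $q>\ell$, the average success probability of any decoder tends to zero.
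\end{corollary}
\begin{proof}
The quantity $\codim(e)/(mn)$ is the mean of $\ell$ independent variables in $[0,1]$ with expectation $C$. By Hoeffding's inequality, it is within $\eps/2$ of $C$ except with probability $2\exp(-\eps^2\ell/2)$. Condition on the ranks, and apply Theorem~\ref{thm:main} with $\eps/2$.
\end{proof}

Table~\ref{tab:radii} compares $\tau^+$ with half the minimum distance and with the Johnson radius for small square blocks.

\begin{table}[ht]
\caption{Asymptotic relative decoding radii for $m\times m$ blocks.}
\label{tab:radii}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|ccc}
 & Half distance & Johnson & \multicolumn{3}{c}{$\tau^+/n$ (random errors)}\\
$R$ & $(1-R)/2$ & $1-\sqrt R$ & $m=2$ & $m=3$ & $m=4$\\
\hline
$0.10$ & $0.450$ & $0.684$ & $0.800$ & $0.700$ & $0.700$\\
$0.25$ & $0.375$ & $0.500$ & $0.500$ & $0.528$ & $0.500$\\
$0.50$ & $0.250$ & $0.293$ & $0.333$ & $0.300$ & $0.300$
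\end{tabular}
\end{table}

\end{document}
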